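# A Short Proof of the Error Estimate for the Least-Squares ReLU Neural Network (LSNN) Method for Linear Advection-Reaction Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the error estimate of Cai, Chen, and Liu for the LSNN method with a constant advection velocity field. The proof uses a scalar ordinary differential equation along the streamlines and one passage to the limit. No norm equivalence is quoted, and no integral over a transition layer is computed. The resulting estimate is stronger than the original: the term of order $\sqrt{\varepsilon}$ is absent, the constants are explicit, and the reaction coefficient may have either sign. Two test problems show that the geometric condition implicit in the original analysis cannot be dropped, and that a nonzero jump costs a two-layer network two neurons.

## 1. Introduction

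A jump in the inflow data of a linear advection-reaction equation travels into the domain along streamlines. Mesh-based methods tend to smear such a jump or to oscillate near it. A ReLU neural network can instead move its breaking hyperplanes to the interface.

This observation led Cai, Chen, and Liu [1] to the LSNN method, which minimizes the least-squares (LS) functional studied in [5] over a set $\mathcal M$ of ReLU networks. Their main theorem [1, Theorem 3.3] treats a constant velocity field $\boldsymbol\beta$ and a solution $u=\chi+\hat u$. Here $\hat u$ is continuous, and $\chi$ takes the values $\alpha_1,\alpha_2$ on the two sides of a hyperplane parallel to $\boldsymbol\beta$. The theorem bounds the error of a minimizer $u_N$ in the graph norm, for all small $\varepsilon>0$, by

$$
|||u-u_N|||_{\boldsymbol\beta}\le C\Big(|\alpha_1-\alpha_2|\sqrt{\varepsilon}+\inf_{v\in\mathcal M}|||\hat u-v|||_{\boldsymbol\beta}\Big). \tag{1.1}
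$$

The proof in [1] has three stages. A trace inequality, a Poincaré inequality, and a norm equivalence are quoted from [5]. Céa's lemma is derived from them. The distance from $\chi$ to a two-neuron ramp is then estimated by rotating coordinates and integrating across the layer. The same decomposition strategy was extended to general interfaces and non-constant jumps in [2, 3], and a different, flux-based formulation is studied in [11]. I know of no shorter proof of (1.1) in the literature.

The purpose of this paper is to prove the theorem directly. In the norm defined by the LS functional, $u_N$ is a nearest network to $u$, and $\chi$ is a limit of ramps by bounded convergence. A set and its closure have the same distance from $u$, so the step function contributes no error at all. The comparison with the graph norm is a one-dimensional calculation, because the streamlines are straight. The entire argument consists of Lemma 2.1 and Theorem 3.1.

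Two points in the statement of (1.1) need care. Throughout, $C$ is understood to be independent of $\varepsilon$ and of the data.

First, the trace inequality [1, (2.5)], which belongs to the setting of the theorem, is really a condition on the domain. It holds exactly when the lengths of the streamlines are bounded below (Remark 2.2), and without it (1.1) can fail (section 4.2). We prove (1.1) under this condition, and a version with a boundary term on every Lipschitz domain.

Second, under the hypotheses printed in [1] we obtain (1.1) exactly as written, with the same set $\mathcal M$ on both sides (Corollary 3.2). Those hypotheses, however, force $\alpha_1=\alpha_2$. Theorem 3.1 also covers the nonzero jumps for which the method was designed. In that case the neurons used for the ramp must be left out of the infimum, since otherwise (1.1) is false (section 4.1).

The ingredients are known. The splitting of $u$ and the use of a ramp come from [1], and the comparison argument is Céa's. As I recall, neurons are also reserved for the step function in [2]. The one-sided ramp used below appears in [10, Lemma A.2], and discontinuous limits of networks of fixed size are studied in [6, 9]. Integration along characteristics is classical in transport theory [4, Chapter XXI]. The failure of traces where inflow and outflow boundaries meet is also well known [7, Chapter 2]. For residual estimates with approximate minimizers, see, e.g., [12]. The contribution here is the shorter route, the sharper statement, and the two counterexamples.

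Section 2 formulates the problem and compares the two norms. Section 3 proves the error estimate. Section 4 presents the counterexamples, which the proof does not use, and section 5 concludes.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\sigma(t)=\max\{0,t\}$ for the ReLU function.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with diameter $D$, boundary $\Gamma$, and outward unit normal $\mathbf n$. Let $\boldsymbol\beta\ne\mathbf 0$ be a constant vector. The inflow boundary $\Gamma_-=\{\boldsymbol\beta\cdot\mathbf n<0\}$ carries the finite measure $d\mu=|\boldsymbol\beta\cdot\mathbf n|\,ds$, and $\|\cdot\|_{-\boldsymbol\beta}$ denotes the norm of $L^2(\mu)$.

Write $w_{\boldsymbol\beta}=\boldsymbol\beta\cdot\nabla w$. Given $\gamma\in L^\infty(\Omega)$, $f\in L^2(\Omega)$, and $g\in L^2(\mu)$, let $u$ solve

$$
u_{\boldsymbol\beta}+\gamma u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_- \tag{2.1}
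$$

in the space $V_{\boldsymbol\beta}=\{w\in L^2(\Omega):w_{\boldsymbol\beta}\in L^2(\Omega)\}$. Define the graph norm and the LS norm by

$$
|||w|||_{\boldsymbol\beta}^2=\|w\|^2+\|w_{\boldsymbol\beta}\|^2,\qquad
\|w\|_{LS}^2=\|w_{\boldsymbol\beta}+\gamma w\|^2+\|w\|_{-\boldsymbol\beta}^2,
$$

where the latter may be infinite. The LS functional of [1] is

$$
\mathcal L(v;\mathbf f)=\|v_{\boldsymbol\beta}+\gamma v-f\|^2+\|v-g\|_{-\boldsymbol\beta}^2=\|u-v\|_{LS}^2. \tag{2.2}
$$

For $\mathbf z\in\Gamma$, define the travel time

$$
\tau(\mathbf z)=\inf\{t>0:\mathbf z+t\boldsymbol\beta\notin\Omega\}\le T:=D/|\boldsymbol\beta|.
$$

Each point of $\Omega$ has a unique representation $\mathbf z+t\boldsymbol\beta$ with $\mathbf z\in\Gamma$ and $0<t<\tau(\mathbf z)$. This Lipschitz parametrization has Jacobian $|\boldsymbol\beta\cdot\mathbf n|$. Almost everywhere on $\Gamma$, we have $\tau>0$ where $\boldsymbol\beta\cdot\mathbf n<0$ and $\tau=0$ where $\boldsymbol\beta\cdot\mathbf n>0$. The change of variables formula for injective Lipschitz maps [8, §3.2] therefore gives, for integrable $F$,

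$$
\int_\Omega F\,d\mathbf x=\int_{\Gamma_-}\int_0^{\tau(\mathbf z)}F(\mathbf z+t\boldsymbol\beta)\,dt\,d\mu(\mathbf z). \tag{2.3}
$$

As usual, a function $w\in V_{\boldsymbol\beta}$ is absolutely continuous on almost every streamline, with derivative $w_{\boldsymbol\beta}$. Its inflow trace is its value at $t=0$.

**Lemma 2.1.** *Let $\kappa=\|\gamma\|_{L^\infty}$, $K=e^{\kappa T}\sqrt{T(1+T)}$, and $C_1=1+(1+\kappa)K$. Then*

$$
|||w|||_{\boldsymbol\beta}\le C_1\|w\|_{LS}\qquad\text{for all }w\in V_{\boldsymbol\beta}. \tag{2.4}
$$

*If, in addition,*

$$
\tau\ge\tau_0>0\quad\text{almost everywhere on }\Gamma_-, \tag{2.5}
$$

*then $\|w\|_{LS}\le C_2|||w|||_{\boldsymbol\beta}$ with $C_2^2=1+\kappa^2+\tau_0^{-1}+T$.*

*Proof.* Restrict $w$ to one streamline and put $r=w'+\gamma w$. An integrating factor and the fundamental theorem of calculus give, respectively,

$$
|w(t)|\le e^{\kappa T}\Big(|w(0)|+\int_0^\tau|r|\Big),\qquad
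|w(0)|\le\frac1\tau\int_0^\tau|w|+\int_0^\tau|w'|.
$$

By the Cauchy–Schwarz inequality,

$$
\int_0^\tau w^2\le K^2\Big(w(0)^2+\int_0^\tau r^2\Big),\qquad
w(0)^2\le\Big(\frac1\tau+\tau\Big)\int_0^\tau\big(w^2+w'^2\big). \tag{2.6}
$$

Integrate with respect to $\mu$ and use (2.3). The first inequality becomes $\|w\|\le K\|w\|_{LS}$, which gives (2.4) because $\|w_{\boldsymbol\beta}\|\le\|r\|+\kappa\|w\|$. Under (2.5), the second becomes $\|w\|_{-\boldsymbol\beta}^2\le(\tau_0^{-1}+T)|||w|||_{\boldsymbol\beta}^2$. Adding $\|r\|^2\le(1+\kappa^2)|||w|||_{\boldsymbol\beta}^2$ gives the last assertion. ∎

**Remark 2.2.** Condition (2.5) adds nothing to the setting of [1]: it is equivalent to the trace inequality $\|w\|_{-\boldsymbol\beta}\le C_t|||w|||_{\boldsymbol\beta}$ used there. One implication was just proved. For the other, let $w$ be the indicator function of the union of the streamlines with $\tau<\eta$. Then $w_{\boldsymbol\beta}=0$, and (2.3) gives $|||w|||_{\boldsymbol\beta}^2\le\eta\|w\|_{-\boldsymbol\beta}^2$. The trace inequality thus forces $\mu\{\tau<\eta\}=0$ whenever $\eta<C_t^{-2}$.

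In the degenerate case $\boldsymbol\beta=\mathbf 0$, we have $\|w\|_{LS}=\|\gamma w\|$. The two norms are then equivalent by the assumption $\gamma\ge\gamma_0>0$ of [1], and the next section applies with the corresponding constants.

## 3. Least-Squares Neural Network Method

Let $\mathcal M=\mathcal M(n_1,\dots,n_{L-1})$, $L\ge2$, be the set of ReLU networks with hidden layers of widths $n_1,\dots,n_{L-1}$ and an affine scalar output. If some width is zero, this set consists of the constants. For a tolerance $\delta\ge0$, let $u_N\in\mathcal M$ satisfy

$$
\mathcal L(u_N;\mathbf f)^{1/2}\le\delta+\inf_{v\in\mathcal M}\mathcal L(v;\mathbf f)^{1/2}. \tag{3.1}
$$

The LSNN approximation of [1] is the case $\delta=0$. We allow $\delta>0$ because the infimum need not be attained.

Fix a unit vector $\boldsymbol\xi\perp\boldsymbol\beta$ and real numbers $c,\alpha_1,\alpha_2$. Set

$$
s=\boldsymbol\xi\cdot\mathbf x-c,\qquad
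\chi=\begin{cases}\alpha_1,&s\le0,\\ \alpha_2,&s>0,\end{cases}\qquad
\hat u=u-\chi,
$$

and

$$
\mathcal M'=\begin{cases}\mathcal M,&\alpha_1=\alpha_2,\\ \mathcal M(n_1-2,\,n_2-1,\dots,n_{L-1}-1),&\alpha_1\ne\alpha_2,\end{cases}
$$

where $n_1\ge2$ and all other widths are at least one in the second case.

**Theorem 3.1.** *On every bounded Lipschitz domain,*

$$
|||u-u_N|||_{\boldsymbol\beta}\le C_1\Big(\delta+\inf_{v\in\mathcal M'}\|\hat u-v\|_{LS}\Big). \tag{3.2}
$$

*If (2.5) holds, then*

$$
|||u-u_N|||_{\boldsymbol\beta}\le C_1\delta+C_1C_2\inf_{v\in\mathcal M'}|||\hat u-v|||_{\boldsymbol\beta}. \tag{3.3}
$$

*Proof.* Let $H_k=\sigma(ks)-\sigma(ks-1)$ and $p_k=\alpha_1+(\alpha_2-\alpha_1)H_k$. The functions $\chi-p_k$ are constant along streamlines, are bounded by $|\alpha_1-\alpha_2|$, and tend to zero at every point of $\overline\Omega$ as $k\to\infty$. By bounded convergence,

$$
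\|\chi-p_k\|_{LS}^2=\|\gamma(\chi-p_k)\|^2+\|\chi-p_k\|_{-\boldsymbol\beta}^2\longrightarrow0.
$$

Let $v\in\mathcal M'$. Then $v+p_k\in\mathcal M$. Indeed, two neurons in the first layer produce $H_k$, and one neuron in each later hidden layer passes it on, since $\sigma(H_k)=H_k$. If $\alpha_1=\alpha_2$, only the output bias changes. Hence (2.4), (2.2), and (3.1) give

$$
C_1^{-1}|||u-u_N|||_{\boldsymbol\beta}\le\|u-u_N\|_{LS}
\le\delta+\|u-v-p_k\|_{LS}
\le\delta+\|\hat u-v\|_{LS}+\|\chi-p_k\|_{LS}.
$$

Letting $k\to\infty$ proves (3.2). The second part of Lemma 2.1 then gives (3.3). ∎

It remains to match this result with the statement printed in [1].

**Corollary 3.2 (Theorem 3.3 of [1]).** *Assume the setting of [1]: the trace inequality holds, $\gamma$ and $f$ are continuous, $\gamma\ge\gamma_0>0$, $u$ is smooth on each side of $\{s=0\}$, and $\hat u\in C(\Omega)$. Then every minimizer $u_N$ satisfies (1.1) for every $\varepsilon>0$, with $C=C_1C_2$.*

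*Proof.* By Remark 2.2 and (3.3), it suffices to show that $\alpha_1=\alpha_2$, so that $\mathcal M'=\mathcal M$. Take a closed segment $S\subset\Omega\cap\{s=0\}$ parallel to $\boldsymbol\beta$. Integrating (2.1) along a nearby translate of $S$ on the side where $\chi=\alpha_i$ gives

$$
\hat u(\text{end})-\hat u(\text{start})+\int(\gamma\hat u-f)\,dt=-\alpha_i\int\gamma\,dt.
$$

As the translates approach $S$, the left-hand side has the same limit for $i=1$ and $i=2$. Thus $(\alpha_1-\alpha_2)\int_S\gamma\,dt=0$, and the integral is positive. ∎

**Remark 3.3.** The term $\sqrt\varepsilon$ in (1.1) comes from stopping at $k=1/\varepsilon$. Then $\chi-p_k$ vanishes outside a slab of width $\varepsilon$, so $|||\chi-p_k|||_{\boldsymbol\beta}\le|\alpha_1-\alpha_2|\sqrt{D^{d-1}\varepsilon}$. The weights in $\mathcal M$ are unrestricted, so there is no need to stop.

## 4. Two Test Problems

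This section shows that neither the reserved neurons nor condition (2.5) can be omitted. In both problems $d=L=2$, $\boldsymbol\beta=(0,1)^T$, $\Gamma_-=(0,\ell)\times\{0\}$, and $u(x,y)=g(x)$.

For an interval $I$, let $e(I)$ be the squared $L^2(I)$ distance from $g$ to the affine functions. Direct calculation gives $e(I)=|I|/16$ if $g$ is a unit step at the midpoint $m$ of $I$. It gives $e(I)=|I|^3/192$ if $g$ equals $\sigma(\pm(x-m))$ plus an affine function on $I$.

**Lemma 4.1.** *Let $I_1,\dots,I_n$ be open intervals with disjoint closures contained in $(0,\ell)$, and let $\rho<\min_i e(I_i)$. Every univariate two-layer network $\varphi$ with $n$ neurons and $\|g-\varphi\|_{L^2(0,\ell)}^2\le\rho$ has the form*

$$
\varphi=c_0+\sum_{i=1}^n c_i\,\sigma(\pm(x-b_i)),\qquad b_i\in I_i,\quad c_i\ne0\quad(1\le i\le n).
$$

*The parameters of these networks form a compact set.*

*Proof.* The function $\varphi$ is not affine on any $I_i$, so each interval contains the break point of exactly one neuron. On the $n+1$ complementary intervals, $\varphi$ is affine and bounded in $L^2$, so its values and slopes there are bounded. Each $c_i$ with $i\ge1$ is a difference of two such slopes. These coefficients, and then $c_0$, are therefore bounded. Finally, the constraint on $\varphi$ is preserved under limits of the parameters. ∎

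### 4.1. Problem with a discontinuous solution

Let $n\ge1$, $\Omega=(0,20n)\times(0,1)$, and $\gamma=f=0$. Here $\tau=1$, so (2.5) holds. Take $g=\chi+\hat u$, where

$$
\chi=\mathbf 1_{\{x\le10\}},\qquad \hat u=\sum_{i=2}^n\sigma(x-20i+10)\in\mathcal M(n-1).
$$

For $I_i=(20i-19,\,20i-1)$, $1\le i\le n$, we have $\min_i e(I_i)=e(I_1)=9/8$. The network $\varphi_0=\hat u+\frac4{45}\sigma(15-x)$ has $n$ neurons and satisfies

$$
\|g-\varphi_0\|_{L^2(0,20n)}^2=\tfrac{10}{9}<\tfrac98.
$$

By Lemma 4.1, $g$ has a best $L^2$ approximation among univariate networks with $n$ neurons. Its error $E$ is positive, because $g$ has a jump.

Now $\mathcal L(v;\mathbf f)=\|v_y\|^2+\|g-v(\cdot,0)\|_{L^2(0,20n)}^2$. The minimizers over $\mathcal M(n)$ are therefore exactly these best approximations, extended constantly in $y$. So $u_N$ exists, and

$$
|||u-u_N|||_{\boldsymbol\beta}=E>0=\inf_{v\in\mathcal M(n-1)}|||\hat u-v|||_{\boldsymbol\beta}.
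$$

Thus (1.1) fails for small $\varepsilon$ if the infimum is taken over $\mathcal M(n)$, or even over $\mathcal M(n-1)$. The set $\mathcal M(n-2)$ in Theorem 3.1 is the best possible.

### 4.2. Problem with arbitrarily short streamlines

Let $\Omega=\{0<y<x<1\}$, so that $\tau(x,0)=x$. Take $\mathcal M=\mathcal M(1)$, $\gamma=1$, $\chi=0$, and

$$
f=g=12\,\sigma(h-x)+\sigma(x-1+h),\qquad 0<h<\tfrac14.
$$

The network $12\sigma(h-x)$ has $\mathcal L\le 2h^3/3$, while $e(I)=3h^3/4$ for $I=(h/2,3h/2)$. Apply Lemma 4.1 to the inflow traces. Every $v\in\mathcal M$ with $\mathcal L(v;\mathbf f)\le2h^3/3$ has the form

$$
v=a\pm\sigma(\lambda(x-b)+qy),
$$

with $(a,\lambda,b)$ in a compact set on which $\lambda\ne0$ and $b\in I$.

The neuron is then active on a rectangle in $\Omega$, adjacent to $\Gamma_-$, of area at least $c_h/(1+|q|)$, where $c_h>0$ is independent of $v$. Hence $\|v_y\|^2\ge c_hq^2/(1+|q|)$, and (2.4) bounds $q$. Since $\mathcal L$ is continuous in the parameters when $\lambda\neq0$, a minimizer $u_N$ exists.

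The trace of $u_N$ is affine on $I'=(1-3h/2,\,1-h/2)$, where $\tau^{-1}+\tau\le5/2$. The second inequality in (2.6) gives

$$
|||u-u_N|||_{\boldsymbol\beta}^2\ge\tfrac25\,e(I')=\frac{h^3}{480},
\qquad\text{whereas}\qquad
|||u-\sigma(x-1+h)|||_{\boldsymbol\beta}^2=12h^4.
$$

Letting $h\to0$ shows that (1.1) holds on this triangle with no constant independent of the data.

**Remark 4.2.** In both problems the corners of $g$ may be rounded off by an arbitrarily small uniform perturbation, keeping $f=\gamma g$. The strict inequalities needed for Lemma 4.1 persist, and the bounds above change arbitrarily little. Both conclusions therefore hold for solutions that are smooth on each side of the interface.

## 5. Discussions and Conclusions

The error estimate of [1] follows from two one-dimensional inequalities and bounded convergence. The inequalities (2.6) replace the quoted trace, Poincaré, and norm equivalence theorems. This step uses the hypothesis that $\boldsymbol\beta$ is constant, and we make no claim about variable fields. Passing to the limit in the LS norm replaces the layer computation and removes $\varepsilon$ from the result.

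Theorem 3.1 needs no continuity of $f$ or $\hat u$ and no sign condition on $\gamma$. It therefore includes pure transport. Estimate (3.2) also covers domains that violate (2.5), such as the square with diagonal flow used in the experiments of [1]. Like the original theorem, it concerns the exact LS functional. It does not address quadrature error or how to train a network to a given tolerance $\delta$.

## References

[1] Z. Cai, J. Chen, and M. Liu. Least-squares ReLU neural network (LSNN) method for linear advection-reaction equation. *J. Comput. Phys.*, 443:110514, 2021. arXiv:2105.11632.

[2] Z. Cai, J. Choi, and M. Liu. Least-squares neural network (LSNN) method for linear advection-reaction equation: discontinuity interface. *SIAM J. Sci. Comput.*, 46, 2024.

[3] Z. Cai, J. Choi, and M. Liu. Least-squares neural network (LSNN) method for linear advection-reaction equation: non-constant jumps. *Int. J. Numer. Anal. Model.*, 21, 2024.

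[4] R. Dautray and J.-L. Lions. *Mathematical Analysis and Numerical Methods for Science and Technology*, volume 6. Springer, 1993.

[5] H. De Sterck, T. A. Manteuffel, S. F. McCormick, and L. Olson. Least-squares finite element methods and algebraic multigrid solvers for linear hyperbolic PDEs. *SIAM J. Sci. Comput.*, 26(1):31–54, 2004.

[6] S. Dereich and S. Kassing. On the existence of optimal shallow feedforward networks with ReLU activation. arXiv:2303.03950, 2023.

[7] D. A. Di Pietro and A. Ern. *Mathematical Aspects of Discontinuous Galerkin Methods*. Springer, 2012.

[8] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[9] P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 21:375–444, 2021.

[10] P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108:296–330, 2018.

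[11] S. Zhang. FOSLS-deRhaNN: native de Rham neural classes for H(div) and H(curl) with applications to first-order system least-squares neural network methods for partial differential equations. arXiv:2610.08016, 2026.

[12] E. Zuazua. The coercivity gap in neural PDE solvers: parameter escape and functional convergence. arXiv:2606.04018, 2026.
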